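# Slope classifiers with fewer samples than relevant features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Slope-regularized classifiers estimate when the sample size $n$ is much smaller than the number $k$ of relevant features. The data come from two Gaussian classes in $\mathbb R^p$ whose means have $k$ entries equal to $\pm\delta$. In this regime, every L1-regularized estimator is asymptotically orthogonal to the theoretical minimizer. For Slope with its usual weights, the squared cosine converges to an explicit function of $\delta\sqrt n/\log(p/k)$. This function rises from 0 to 1 and depends neither on the convex Lipschitz loss nor on the regularization parameter. Above the sharp threshold $n\delta^2=8\log^2(p/k)\log k$, Slope can return the Bayes classifier exactly. Finally, we find the best limit achievable by any weight sequence when $k$ is unknown. Its critical scale is $n\delta^2\asymp(\log p/\log\log p)^2$, whereas $n\delta^2\gg\log(p/k)$ suffices when $k$ is known.

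## 1 Introduction

We observe $n$ independent samples $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$ with
$$x_i=y_i\,\delta s+g_i,\qquad g_i\sim N(0,I_p).\tag{1}$$
The noise is independent of the labels, $\delta>0$, and $s\in\{0,\pm1\}^p$ has a support $S$ of size $k$. Given a loss $\ell$, a parameter $\eta>0$ and weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, a Slope classifier $\hat\beta$ solves
$$\min_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(y_i\langle x_i,\beta\rangle)+\eta\|\beta\|_{\mathcal S},\qquad \|\beta\|_{\mathcal S}=\sum_{j=1}^p\lambda_j|\beta|_{(j)},\tag{2}$$
where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. Constant weights give the L1 norm. We call
$$\lambda_j^\circ=\sqrt{\log(2ep/j)}$$
the *standard weights*.

Dedieu (2019) gives the same squared error bound, of order $(k/n)\log(p/k)$, for L1 and for standard Slope with Lipschitz losses. Such a bound is uninformative when $n<k$. Yet the group experiment of that paper uses a version of model (1) with 200 relevant features and only 100 samples. Slope is reported there to keep up with penalties that know the groups, unless $\delta$ is small and $p$ is large. That paper also proposes, as an empirical hypothesis, that the choice of loss does not affect performance.

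We therefore ask: **what does Slope estimate when $n\ll k$, and how many samples does it need?**

**What this paper is about:** We answer this question in model (1), with exact constants. Slope selects an explicit fraction of the relevant features and gives them coefficients of the same magnitude. This fraction moves from 0 to 1 on the scale $n\delta^2\asymp\log^2(p/k)$, in the same way for every loss (Theorem 1). Exact recovery takes one more logarithm, and at that scale the hinge and logistic losses differ (Theorem 2).

For example, let $\delta$ be fixed and $k=\sqrt p$. Logistic Slope returns the Bayes classifier from $(1+\epsilon)\delta^{-2}\log^3p$ samples. L1 needs order $\sqrt p$ samples to have a non-vanishing correlation with it.

We also show that in this regime no weight sequence adapts to unknown sparsity for free, and we compute the exact cost (Theorem 4).

**Organization of the paper:** Section 2 reviews earlier work and Section 3 sets out the assumptions. Section 4 treats the standard weights, and Section 5 treats general weights. The proofs are in the appendices.

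## 2 Related work

Slope was introduced by Bogdan et al. (2015). Bellec et al. (2018) proved that it attains the rate $(k/n)\log(p/k)$ for least squares without knowledge of $k$. Classification losses were studied by Alquier et al. (2019), Abramovich and Grinshtein (2019) and Dedieu (2019). These rates concern $n\gtrsim k\log(p/k)$. Hu and Lu (2022) and Bu et al. (2023) obtain exact asymptotics for least squares when $n$, $k$ and $p$ are proportional.

The ability of sorted norms to tie coefficients goes back to Bondell and Reich (2008). Figueiredo and Nowak (2016) prove that strongly correlated predictors are tied. In our setting the correlation between relevant features may tend to zero.

The closest work is Bogdan et al. (2022). They characterize recovery of the pattern of ties for least squares, and derive asymptotics for a fixed design or fixed $p$. Our proof of Theorem 2 shares with theirs the witness method familiar from Wainwright (2009).

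For the Euclidean norm, Muthukumar et al. (2021) showed that different losses can yield the same solution in very high dimension. We know of no earlier limit theorem for Slope classifiers with $n=o(k)$.

Model (1) itself is well understood. Thresholding the empirical mean recovers almost all of $S$ once $n\delta^2\ge(2+\epsilon)\log(p/k)$; see Butucea et al. (2018). Our subject is the general-purpose estimator (2), for which this threshold is a benchmark.

## 3 Framework of study

Limits are taken as $p\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. All parameters, including $\ell$, $\eta$ and the weights, may vary with $p$. They are non-random unless stated otherwise. We write
$$t=\delta\sqrt n,\qquad L=\log(2ep/k),\qquad \Lambda_m=\sum_{j\le m}\lambda_j,\qquad\bar\lambda_m=\Lambda_m/m .$$

**Assumption 1 (Dimensions).** $n=o(k)$ and $k=o(p)$.

**Assumption 2 (Loss).** The loss $\ell$ is non-negative, convex and Lipschitz. It is differentiable at zero, with $\ell'(0)<0$.

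The hinge and logistic losses satisfy Assumption 2. The component of $y_ix_i$ orthogonal to $s$ is centered and independent of the component along $s$. By Jensen's inequality and $\ell'(0)<0$, the minimizer $\beta^*$ of the theoretical loss is thus a positive multiple of $s$. We measure accuracy by
$$\cos(\beta)=\frac{\langle\beta,s\rangle}{\sqrt k\,\|\beta\|_2}.$$
The normalized L2 error reported by Dedieu (2019) is $\sqrt{2-2\cos(\beta)}$. The misclassification probability is $\bar\Phi(\delta\sqrt k\cos(\beta))$, where $\bar\Phi$ is the standard Gaussian tail.

Let $\eta_0=|\ell'(0)|\,\delta/\bar\lambda_k$. The derivative of (2) at zero in the direction $s$ is
$$\ell'(0)k\delta\,\big(1+O_P(1/t)\big)+\eta\Lambda_k .$$
Hence all solutions are non-zero w.h.p. if $t\to\infty$ and $\eta\le\vartheta\eta_0$ for a fixed $\vartheta<1$.

Our impossibility results cover a larger class of estimators. Let $A$ be the matrix with rows $y_ix_i^T$.

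**Definition 1.** A vector $\beta\ne0$ is *admissible* if it minimizes $\|\cdot\|_{\mathcal S}$ on $\{\beta':A\beta'=A\beta\}$.

Every non-zero solution of (2) is admissible. This remains true if the loss is non-convex, or if the loss and $\eta$ are chosen from the data.

The limits below are expressed through one function. For $Z\sim N(0,1)$, the mean excess $R(x)=\mathbb E[Z-x\mid Z>x]$ decreases strictly from $\infty$ to $0$.

**Definition 2.** For $r\in(0,\infty)$, let
$$Q(r)=\bar\Phi(x),\quad\text{where }x\text{ solves }R(x)=r.$$
Set $Q(0)=0$ and $Q(\infty)=1$.

The function $Q$ is continuous and increasing. For instance, $Q(\sqrt{2/\pi})=1/2$ and $Q(2)\approx0.97$.

## 4 Statistical analysis

### 4.1 The limiting direction

We first recall the classical obstruction for L1 regularization (see Tibshirani, 2013).

**Proposition 1.** With constant weights, almost surely every admissible $\beta$ has at most $n$ non-zero entries. Hence $\cos^2(\beta)\le n/k$.

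Slope has no such obstruction.

**Theorem 1.** Use the standard weights. Suppose that Assumption 1 holds and that
$$\frac{\delta\sqrt n}{2\log(p/k)}\longrightarrow r\in[0,\infty].$$

**(a)** The supremum of $\cos^2(\beta)$ over all admissible $\beta$ is at most $Q(r)+o_P(1)$.

**(b)** Let $r>0$, let $\ell$ satisfy Assumption 2, and let $\eta>0$. For each fixed $\epsilon>0$, w.h.p. every non-zero solution of (2) satisfies
$$\|\hat\beta\|_0\le(Q(r)+\epsilon)k,\qquad \#\{j\in S:\hat\beta_j=s_j\|\hat\beta\|_\infty\}\ge(Q(r)-\epsilon)k .$$
In particular, $\cos(\hat\beta)=\sqrt{Q(r)}+o_P(1)$.

Part (a) is proved in Appendix B and part (b) in Appendix C.

**Discussion:** Under Assumption 1, Slope is consistent in direction exactly when $n\delta^2\gg\log^2(p/k)$. For $r>0$, its misclassification probability is $\exp(-(Q(r)+o_P(1))k\delta^2/2)$. That of every L1 estimator is at least $\bar\Phi(\delta\sqrt n)$.

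The squared logarithm has a simple origin. Over most of the first $k$ ranks, the standard weights vary by a relative amount of order $1/L$. The empirical means of the relevant features vary by a relative amount $1/t$. Coefficients are tied when the first variation dominates the second.

### 4.2 Exact recovery

We say that recovery *succeeds* if every solution of (2) is a positive multiple of $\beta^*$, and that it *fails* if none is. A sequence $\Theta'$ is a *sharp threshold* if, for every fixed $\epsilon>0$, recovery succeeds w.h.p. when $n\delta^2\ge(1+\epsilon)\Theta'$ and fails w.h.p. when $n\delta^2\le(1-\epsilon)\Theta'$.

**Theorem 2.** Use the standard weights, and let Assumptions 1 and 2 hold. Fix $\epsilon>0$ and $\vartheta\in(0,1)$, and put
$$\Theta=8L^2\log k .$$

**(a)** If $n\delta^2\le(1-\epsilon)\Theta$, then for any $\ell$ and $\eta$, recovery fails w.h.p.

**(b)** Let $\eta=\vartheta\eta_0$ and $n\to\infty$. Then $\Theta$ is a sharp threshold for the logistic loss, and $\Theta/\vartheta$ is a sharp threshold for the hinge loss.

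**(c)** Replace the noise covariance on $S$ by $(1-\rho)I+\rho\,s_Ss_S^T$, with any $\rho\in[0,1)$. Let $\ell$ be 1-Lipschitz and $\eta=\vartheta\eta_0$. Recovery succeeds w.h.p. if $\vartheta^2\ell'(0)^2\,n\delta^2\ge(1+\epsilon)\Theta$.

See Appendix D for the proof.

**Connection with prior work:** Part (c) covers the correlated mixture in Example 1 of Dedieu (2019). In model (1), Theorem 1 confirms that paper's hypothesis on the irrelevance of the loss. Part (b) shows where the hypothesis stops: lowering $\eta$ raises the exact recovery threshold of the hinge loss but leaves that of the logistic loss unchanged.

## 5 Choice of the weights

### 5.1 A general limit

Theorem 1(b) depends on the weights mainly through their logarithmic rate of decay $\alpha$ near rank $k$.

**Assumption 3 (Weights).** For a positive sequence $\alpha\to0$,
$$\sqrt{1+2\alpha\log(k/j)}\le\frac{\lambda_j}{\lambda_k}\le\Big(\frac kj\Big)^{\alpha}\quad(j\le2k),\qquad\quad \min_{j\ge k}\frac{\lambda_j}{\alpha\lambda_k\lambda_j^\circ}\longrightarrow\infty .$$

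The standard weights satisfy this with $\alpha=1/(2L)$. For them the left inequality is an equality, and the minimum equals $2\sqrt L$.

**Theorem 3.** Let Assumptions 1–3 hold, with $\alpha t\to r\in(0,\infty]$. Then the conclusion of Theorem 1(b) holds for every $\eta>0$.

If $k$ is known, take $\lambda_j=\min(j,2k)^{-\alpha}$ with $\alpha=(t\sqrt L)^{-1/2}$. Theorem 3 then gives consistency whenever $n\delta^2\gg\log(p/k)$.

### 5.2 The cost of unknown sparsity

We now let the weights depend on every parameter except $s$ and $k$.

**Theorem 4.** Fix $0<a<b<1$ and $r\in(0,\infty)$. Let $n=o(p^a)$, and put
$$r_p=\frac{\delta\sqrt n\,\log\log p}{2(b-a)\log p}.$$

**(a)** Suppose $r_p\to r$, and take
$$\lambda_j=\min(j,2p^b)^{-\alpha},\qquad\alpha=\frac{\log\log p-4\log\log\log p}{2(b-a)\log p}.$$
Then the conclusion of Theorem 1(b) holds for every sequence $k\in[p^a,p^b]$.

**(b)** Suppose $\limsup r_p\le r$. For every choice of weights, there is a sequence $k\in[p^a,p^b]$ for which the supremum of $\cos^2(\beta)$ over admissible $\beta$ is at most $Q(r)+o_P(1)$.

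Appendix E contains the proof. The theorem identifies $Q(r)$ as the best worst-case squared cosine over all sorted L1 norms, losses and tuning rules.

### 5.3 Summary

Table 1 collects the requirements when $n=o(k)$.

| Regularization | Goal | Requirement on $n\delta^2$ |
|---|---|---|
| L1 | non-vanishing cosine | impossible |
| Standard Slope | squared cosine $Q(r)$ | $4r^2\log^2(p/k)$ |
| Standard Slope | exact recovery | $8\log^2(p/k)\log k$ |
| Best weights for $k\in[p^a,p^b]$ | squared cosine $Q(r)$ | $4r^2(b-a)^2(\log p/\log\log p)^2$ |
| Weights depending on $k$ | consistency | $\gg\log(p/k)$ suffices |

*Table 1: Sample size requirements. The constants in the three middle rows are asymptotically exact.*

These results are asymptotic. They rely on Gaussian noise and on the equal magnitudes in (1), and we make no claim for unequal magnitudes.

## Appendix A. Useful properties of sorted norms and Gaussian matrices

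After changing the signs of columns, we may assume $s=\mathbf 1_S$. Write $A=\delta\mathbf 1s^T+G$, where $G$ has independent standard Gaussian entries. For $w\in\mathbb R^n\setminus\{0\}$, put
$$z(w)=\frac{A^Tw}{\|w\|_2}=\tau s+\xi,\qquad \tau=\frac{\delta\langle w,\mathbf 1\rangle}{\|w\|_2}\in[-t,t],\qquad\xi=\frac{G^Tw}{\|w\|_2}.$$

### A.1 Layers and tight vectors

A *sign vector* is a non-zero $v\in\{0,\pm1\}^p$, and $|v|$ is the size of its support. Let $T_m(z)$ be the average of the $m$ largest $|z_j|$. We call $v$ *tight* for $z$ if it attains
$$\max_v\frac{\langle z,v\rangle}{\Lambda_{|v|}}=\max_m\frac{T_m(z)}{\bar\lambda_m}.$$
A tight vector carries the signs of $z$ on a set of largest coordinates.

The *layers* of $\beta$ are the sign vectors $v^h=\operatorname{sign}(\beta)\mathbf 1\{|\beta|>h\}$, for $0\le h<\|\beta\|_\infty$. They satisfy
$$\beta=\int v^h\,dh,\qquad\|\beta\|_{\mathcal S}=\int\Lambda_{|v^h|}\,dh.\tag{3}$$
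In particular, the maximum above is the dual norm of $z$.

**Lemma 1.** If $\beta$ is admissible, there is $w\neq0$ such that all layers of $\beta$ are tight for $z(w)$.

*Proof.* Optimality gives $w$ with $A^Tw\in\partial\|\beta\|_{\mathcal S}$. Thus $\langle A^Tw,v\rangle\le\Lambda_{|v|}$ for all $v$, and $\langle A^Tw,\beta\rangle=\|\beta\|_{\mathcal S}$. Now apply (3). ∎

For constant weights, the same $w$ satisfies $|(A^Tw)_j|=\lambda_1$ on the support of $\beta$. Almost surely, no $n+1$ distinct columns of $A$, with any signs, lie in a common affine hyperplane. This proves Proposition 1.

### A.2 Uniform control of the noise

**Lemma 2.** Under Assumption 1, there is an event $\mathcal E$ of probability tending to one on which, uniformly in $w$:

1. The empirical law of $(\xi_j)_{j\in S}$ is at $W_2$-distance $o(1)$ from $N(0,1)$.
2. For all $m$, $\;T_m(\xi)\le2\lambda_m^\circ+\sqrt{n/m}\le2\sqrt L+3\sqrt{k/m}$.

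*Proof.* For fixed $w$, the distance in item 1 is a $k^{-1/2}$-Lipschitz function of a standard Gaussian vector, and its mean tends to zero. Take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^n$ points. By Gaussian concentration, the distance is at most $\epsilon+o(1)$ on the net, except with probability $(3/\epsilon)^ne^{-k\epsilon^2/2}\to0$. Since $\|G_S\|_{\rm op}\le2\sqrt k$ w.h.p., it is at most $3\epsilon+o(1)$ on the sphere. Let $\epsilon$ tend to zero slowly.

For item 2, there are at most $(2ep/m)^m$ sign vectors of size $m$. Each satisfies $\|Gv\|_2\le\sqrt{nm}+2m\lambda_m^\circ$, except with probability $(2ep/m)^{-2m}$. The union bound $\sum_m(2ep/m)^{-m}$ tends to zero. The second inequality follows from $\lambda_m^\circ\le\sqrt L+\sqrt{k/m}$ and $n\le k$. ∎

To prove uniform statements on $\mathcal E$, we argue along arbitrary sequences of outcomes in $\mathcal E$ and vectors $w$, passing to subsequences when needed.

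For $u>0$, let $H(u)=\mathbb E[Z\mid Z>x]$ with $\bar\Phi(x)=e^{-u}$, and put $H(0)=0$. Differentiation gives $H'(u)=R(x)$. So $H$ is continuous, increasing and strictly concave, with $H'(0+)=\infty$ and
$$H'\big(\log(1/Q(r))\big)=r.\tag{4}$$

**Lemma 3.** On $\mathcal E$, let $z=z(w)$ have $\tau\ge0$, and let $m/k\to q\in(0,\infty)$.

1. If $m\le k$, then $T_m(z)\ge\tau+H(\log(1/q))-o(1)$.
2. Suppose $\tau/\sqrt L\to\infty$. If $q\le1$, then $T_m(z)\le\tau+H(\log(1/q))+o(1)$. If $q>1$, then $T_m(z)-\tau\to-\infty$.

*Proof.* For item 1, use the $m$ largest entries of $\xi_S$ and the first part of Lemma 2.

For item 2, fix $x\in\mathbb R$ and put $h=\tau+x$. Eventually $h\ge4\sqrt L$, and then
$$\sum_{j=1}^p(|\xi_j|-h)_+\le\max_{j\ge0}\big(3\sqrt{jk}-jh/2\big)\le\frac{9k}{2h}=o(k).$$
Moreover,
$$mT_m(z)\le mh+\sum_j(|z_j|-h)_+\le mh+\sum_{j\in S}(\xi_j-x)_++\sum_j(|\xi_j|-h)_+ .$$
Hence $T_m(z)-\tau\le x+q^{-1}\mathbb E(Z-x)_++o(1)$. The infimum over $x$ is $H(\log(1/q))$ if $q\le1$, and $-\infty$ if $q>1$. ∎

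### A.3 Expansion of the weights

**Lemma 4.** Under Assumptions 1 and 3, if $m\le2k$ and $m/k\to q>0$, then
$$\bar\lambda_m/\lambda_k=1+\alpha\big(1+\log(1/q)+o(1)\big).$$
For the standard weights this holds for all $q\in(0,\infty)$.

*Proof.* Both bounds in Assumption 3 equal
$$1+\alpha\log(k/j)+O\big(\alpha^2\log^2(k/j)(1+\sqrt{k/j})\big).$$
The average remainder over $j\le m$ is $O(\alpha^2)$, and $m^{-1}\sum_{j\le m}\log(k/j)\to1+\log(1/q)$. For the standard weights, the left bound is an identity for all $j$. ∎

## Appendix B. Proof of Theorem 1(a)

The two lemmas of this appendix apply to arbitrary weights.

**Lemma 5.** Suppose that each layer of $\beta$ either has size greater than $k/\epsilon$, or has at most $qk$ non-zero entries in $S$. Then $|\cos(\beta)|\le\sqrt q+\sqrt\epsilon$.

*Proof.* Use (3) to write $\beta=\beta'+\beta''$, where $\beta''$ collects the layers of size greater than $k/\epsilon$. Both terms have Euclidean norm at most $\|\beta\|_2$.

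Layers are nested, so $|\langle\beta',s\rangle|\le\sqrt{qk}\,\|\beta'\|_2$. The vector $\beta''$ attains its maximal modulus on more than $k/\epsilon$ coordinates. Hence $|\langle\beta'',s\rangle|\le k\|\beta''\|_\infty\le\sqrt{\epsilon k}\,\|\beta''\|_2$. ∎

**Lemma 6.** Let Assumption 1 hold. Let $\bar t\ge t$ with $\bar t/\sqrt L\to\infty$, let $r\in(0,\infty)$, and let $m_0/k\to q_0=Q(r)$. Suppose that for each fixed $x>1$,
$$\limsup\ \bar t\,\log\big(\bar\lambda_{m_0}/\bar\lambda_{\lceil xm_0\rceil}\big)\le r\log x.\tag{5}$$
Then $\cos^2(\beta)\le Q(r)+o_P(1)$, uniformly over admissible $\beta$.

*Proof.* Fix $\epsilon>0$. By Lemmas 1 and 5, it suffices to exclude, on $\mathcal E$ and for large $p$, a tight vector $v$ of size $m\le k/\epsilon$ with at least $(q_0+\epsilon)k$ non-zero entries in $S$.

Suppose that such vectors exist along a subsequence. Changing the signs of $w$ and $v$, we may take $\tau\ge0$. We may also assume that $m/k\to q>q_0$ and $\tau/\bar t\to\kappa\in[0,1]$. Lemma 2 gives $T_m(z)\le(\kappa+o(1))\bar t$. Tightness and (5) then give
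$$T_{m_0}(z)-T_m(z)\le T_m(z)\Big(\frac{\bar\lambda_{m_0}}{\bar\lambda_m}-1\Big)\le\kappa r\log(q/q_0)+o(1).\tag{6}$$

**Case 1: $\kappa>0$.** By Lemma 3, inequality (6) forces $q\le1$ and
$$H(u_0)-H(u)\le r(u_0-u),\qquad u=\log(1/q)<u_0=\log(1/q_0).$$
This contradicts (4) and the strict concavity of $H$.

**Case 2: $\kappa=0$.** Let $h=|z|_{(m_0)}$. The left side of (6) equals
$$\frac{m-m_0}{m}\Big[\frac1{m_0}\sum_{j\le m_0}(|z|_{(j)}-h)+\frac1{m-m_0}\sum_{m_0<j\le m}(h-|z|_{(j)})\Big].$$
All terms are non-negative, so $\sum_{j:v_j\ne0}\big||z_j|-h\big|=o(k)$. A positive fraction of the $\xi_j$, $j\in S$, therefore lie within $o(1)$ of the two points $\pm h-\tau$. This is impossible, because their empirical distribution function converges uniformly to a Gaussian one. ∎

We now prove Theorem 1(a). If $0<r<\infty$, Lemma 4 gives (5) with $\bar t=t$. If $r=0$, apply Lemma 6 with any $r'>0$ and $\bar t=2r'L$, and let $r'\downarrow0$. The case $r=\infty$ is trivial. ∎

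## Appendix C. Proof of Theorems 3 and 1(b)

Theorem 1(b) is the case $\alpha=1/(2L)$ of Theorem 3. To prove the latter, we remove from the dual problem all constraints of small size, and identify the solution of this relaxation. We then show that it satisfies the removed constraints.

Write $Q=Q(r)$. Fix $\epsilon_0\in(0,Q/2]$, to be chosen in Step 4 as a function of $r$. Assumption 3 at $j=k$ gives $\alpha\sqrt L\to0$.

**Step 1: the relaxed dual.** Put
$$d(\omega)=\inf_x\{\ell(x)+\omega x\},\qquad D(w)=\frac1n\sum_id(w_i).$$
The function $d$ is concave and upper semicontinuous, and has a bounded effective domain. By Fenchel duality, the value of (2) is the maximum of $D$ under the constraints
$$\langle A^Tw,v\rangle\le n\eta\Lambda_{|v|}\quad\text{for all sign vectors }v.\tag{7}$$
Any primal and dual solutions satisfy $\langle A^Tw,\hat\beta\rangle=n\eta\|\hat\beta\|_{\mathcal S}$. By (3), every layer of $\hat\beta$ is then an active constraint.

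For a family $\mathcal U$ of sign vectors, let $w(\mathcal U)$ be the maximizer of least Euclidean norm under the constraints indexed by $\mathcal U$. Adding constraints that it satisfies does not change it. Deleting inactive constraints does not change it either. Otherwise a short step toward the new solution would remain feasible, and would increase $D$ or decrease the norm at equal $D$.

We have $d(-\ell'(0))=\ell(0)>\inf\ell=d(0)$. Small positive multiples of $\mathbf 1$ are therefore feasible and better than zero. If $\bar w$ is the mean of the entries of $w(\mathcal U)$, concavity gives
$$d(\bar w)\ge D(w(\mathcal U))>d(0).$$
Since $d\le d(0)$ on $(-\infty,0]$, it follows that $\bar w>0$.

Let $\mathcal V=\{v:|v|\ge\epsilon_0k\}$ and $w=w(\mathcal V)$. Write $z=z(w)=\tau s+\xi$, so that $0<\tau\le t$. Define
$$F_m(z)=\frac1\alpha\Big(\frac{T_m(z)\,\bar\lambda_k}{\tau\,\bar\lambda_m}-1\Big).$$
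The vector $\bar w\mathbf 1$ has objective at least $D(w)$ and norm at most $\|w\|_2$. So it either equals $w$ or is infeasible. In both cases,
$$\max_{m\ge\epsilon_0k}\frac{T_m(A^Tw)}{\bar\lambda_m}\le\max_{m\ge\epsilon_0k}\frac{T_m(\bar wA^T\mathbf 1)}{\bar\lambda_m}.$$
Dividing by $\delta n\bar w$ gives
$$\max_{m\ge\epsilon_0k}F_m(z)\le\max_{m\ge\epsilon_0k}F_m(z(\mathbf 1)),\tag{8}$$
where the value of $\tau$ attached to $z(\mathbf 1)$ is $t$.

**Step 2: the maximizing sign vectors.** Work on $\mathcal E$. Consider any sequence of vectors $z$ of the form $z(\cdot)$, with $\tau>0$ and $1/(\alpha\tau)\to\theta\in[0,\infty]$. If $\theta=\infty$, then $F_{\lceil k/2\rceil}(z)\to\infty$ by Lemmas 3 and 4.

Suppose that $\theta<\infty$, so that $\tau/\sqrt L\to\infty$. If $m/k\to e^{-u}\in[\epsilon_0,1]$, the same lemmas give
$$F_m(z)\le\theta H(u)-u+o(1),$$
with equality when $m\le k$.

If instead $\liminf m/k>1$, put $B=(1-k/m)\lambda_m/\bar\lambda_k$. Assumption 3 gives $B/(\alpha\lambda_m^\circ)\to\infty$. Eventually,
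$$\frac{T_m(z)}\tau\le\frac km+\frac{3\lambda_m^\circ}\tau\le\frac km+\frac B2,\qquad \frac km+B\le\frac{\bar\lambda_m}{\bar\lambda_k}\le1 .$$
Hence $F_m(z)\le-B/(2\alpha)\to-\infty$. Altogether,
$$\max_{m\ge\epsilon_0k}F_m(z)\longrightarrow\Psi(\theta):=\max_{0\le u\le\log(1/\epsilon_0)}\{\theta H(u)-u\}.$$

The function $\Psi$ is non-negative, and it is strictly increasing because $H'(0+)=\infty$. For the vector of Step 1, inequality (8) gives $\theta\le1/r$, while $\tau\le t$ gives $\theta\ge1/r$. So $\theta=1/r$. By (4), the unique maximizer in $\Psi(1/r)$ is $u=\log(1/Q)$. This includes $r=\infty$.

Let $\mathcal T$ be the set of maximizers of $\langle z,v\rangle/\Lambda_{|v|}$ over $\mathcal V$. Uniformly in $v\in\mathcal T$, we have shown that $|v|/k\to Q$ and $\langle z,v\rangle=(1+o(1))\tau|v|$. Lemma 2 gives $|\langle\xi,v\rangle|=O(k\sqrt L)=o(k\tau)$. Therefore
$$|v|=(Q+o(1))k,\qquad\langle v,s\rangle=(Q+o(1))k\qquad(v\in\mathcal T).\tag{9}$$

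**Step 3: the largest coordinates of $z$.** Lemma 2 is too weak to control sets of size below $n$, so we use a conditioning argument. The idea of conditioning a Gaussian vector on a polyhedral selection event is borrowed from selective inference (Lee et al., 2016).

Define the *core* $c$ of a family of sign vectors as follows: $c_j$ is the common value of the $v_j$ if they all agree, and is zero otherwise. Write $M$ for the support of $c$, and put $M_1=\{j\in S:c_j=1\}$.

On $\mathcal E$, the core of $\mathcal T$ eventually satisfies
$$|M|\le2k,\qquad|M_1|\ge Qk/2.\tag{10}$$
The first bound follows from (9). For the second, choose $x$ with $\bar\Phi(x)=3Q/4$. By (9) and Lemma 2, each $v\in\mathcal T$ equals one at some $j\in S$ with $\xi_j\le x$. Since $v$ selects largest coordinates, it equals one on all of $\{j\in S:\xi_j>x\}$.

We record two further facts. A coordinate outside $M$ either is omitted by some $v\in\mathcal T$ or has $z_j=0$. Its modulus is therefore at most $\min_M|z_j|$. Also, $\|\xi_S\|_2^2\le2k$, so the average of $z$ over $M_1$ is at most $\tau+2/\sqrt Q$.

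Now fix a deterministic sign vector $c$ satisfying (10). Let $\mathcal V_c$ consist of the vectors of $\mathcal V$ that agree with $c$ on $M$, and put $w_c=w(\mathcal V_c)$. This vector is measurable with respect to the $\sigma$-field $\mathcal F_c$ generated by $Ac$ and the columns of $A$ outside $M$.

The core of $\mathcal T$ equals $c$ if and only if both of the following hold:

1. The maximizers of $\langle A^Tw_c,v\rangle/\Lambda_{|v|}$ over $\mathcal V_c$ have core $c$.
2. This ratio is strictly smaller than that maximum for every $v\in\mathcal V\setminus\mathcal V_c$.

Indeed, if the core is $c$, all active constraints lie in $\mathcal V_c$, so $w=w_c$. Conversely, condition 2 makes $w_c$ feasible for $\mathcal V$, so again $w=w_c$.

Let $\zeta=(c_jz_j(w_c))_{j\in M}$, and let $\tau_c>0$ be the value of $\tau$ attached to $w_c$. Given $\mathcal F_c$, the vector $\zeta$ has the law $N(\tau_c(c_js_j)_{j\in M},I)$ conditioned on its sum. Condition 1 is $\mathcal F_c$-measurable. Condition 2 restricts $\zeta$ to an $\mathcal F_c$-measurable convex set that is invariant under permutations of $M$.

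Condition on $\mathcal F_c$ and on the core being $c$. The resulting law has two properties.

- For $i\in M_1$ and $j\in M$, we have $\mathbb E\zeta_j\le\mathbb E\zeta_i$. Exchanging the two coordinates preserves the convex set and multiplies the density by $\exp(-\tau_c(1-c_js_j)(\zeta_i-\zeta_j))$. This factor is at most one when $\zeta_i>\zeta_j$.
- For all vectors $f$ and all $x>0$, we have $\mathbb P(\langle f,\zeta-\mathbb E\zeta\rangle>x)\le e^{-x^2/(2\|f\|_2^2)}$. This is the standard concentration inequality for a Gaussian law restricted to a convex set (Ledoux, 2001, Section 2.3).

For $J\subset M$ of size $m<\epsilon_0k$, take $f=\mathbf 1_J/m-\mathbf 1_{M_1}/|M_1|$. Then $\mathbb E\langle f,\zeta\rangle\le0$ and $\|f\|_2^2\le2/m$. There are at most $(2ek/m)^m$ such sets. Hence $\langle f,\zeta\rangle\le3\sqrt{\log(2ek/m)}$ for all of them, except with conditional probability at most $\sum_{m\le k}(2ek/m)^{-m}=o(1)$.

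This bound does not depend on $c$, and the events specifying the core are disjoint. Summing over $c$ shows that w.h.p.
$$T_m(z)\le\tau+\frac2{\sqrt Q}+3\sqrt{\log(2ek/m)}\qquad\text{for all }m<\epsilon_0k.\tag{11}$$

**Step 4: restoring the constraints.** Let $m<\epsilon_0k$ and $u=\log(k/m)$. Eventually $1/\tau\le(1+1/r)\alpha$ and $\bar\lambda_k/\lambda_k\le1+2\alpha$. In addition, $\bar\lambda_m/\lambda_k\ge\sqrt{1+2\alpha u}$. By (11), there is $C\ge1$ depending only on $r$ such that, for $u\ge1$,
$$1+\alpha F_m(z)\le\frac{1+C\alpha\sqrt u}{\sqrt{1+2\alpha u}}.$$
Choose $\epsilon_0=\min(Q/2,e^{-16C^2})$, so that $\sqrt u\ge4C$. Once $C^2\alpha\le1/2$, the square of the right side is at most
$$\frac{1+\alpha u}{1+2\alpha u}\le1-\frac\alpha2 .$$
Thus $F_m(z)\le-1/4$, whereas the maximum over $m\ge\epsilon_0k$ tends to $\Psi(1/r)\ge0$.

It follows that w.h.p. $w$ strictly satisfies all the removed constraints, and so solves the full dual problem (7). Every layer of every non-zero $\hat\beta$ is active, and therefore belongs to $\mathcal T$. Applying (9) to the largest and smallest layers gives the two stated bounds. They imply
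$$\langle\hat\beta,s\rangle=(Q+o_P(1))k\|\hat\beta\|_\infty,\qquad\|\hat\beta\|_2^2=(Q+o_P(1))k\|\hat\beta\|_\infty^2,$$
which yields the limit of the cosine. ∎

## Appendix D. Proof of Theorem 2

We allow $\rho\in[0,1)$ throughout, with $\rho=0$ in parts (a) and (b). Put $\alpha=1/(2L)$, so that $\alpha^2\Theta=2\log k$.

**Step 1: a one-dimensional problem.** Let $\gamma_i=(As)_i/(k\delta)$. On the line $\beta=xs/(k\delta)$, problem (2) becomes
$$\min_x\ \frac1n\sum_i\ell(x\gamma_i)+|x|\,\eta\bar\lambda_k/\delta .$$
If it has no positive solution, recovery fails. If $x>0$ is a solution, there is $w$ with
$$-w_i\in\partial\ell(x\gamma_i),\qquad\langle w,\gamma\rangle/n=\eta\bar\lambda_k/\delta.\tag{12}$$
The loss has countably many kinks. Almost surely, for every $x>0$, at most one $x\gamma_i$ is a kink. So (12) determines $w$. This vector is the unique dual solution of the restricted problem, and does not depend on the choice of $x$.

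The vector $xs/(k\delta)$ solves (2) if and only if $s$ is tight for $z(w)$. If $s$ is the only tight vector, all solutions of (2) are non-negative multiples of $s$.

The vector $w$ is a function of $As$, which is independent of the part of $A$ orthogonal to $s$. Consequently
$$z(w)=\hat\tau s+\xi',\qquad\hat\tau=\delta\langle w,\gamma\rangle/\|w\|_2>0 .$$
Here $\xi'$ is distributed as follows, for a standard Gaussian vector $\xi$ with average $\bar\xi_S$ over $S$:
$$\xi'_j=\sqrt{1-\rho}\,(\xi_j-\bar\xi_S)\quad(j\in S),\qquad\xi'_j=\xi_j\quad(j\notin S).$$
Put $N=\hat\tau/\bar\lambda_k$, so that $\langle z,s\rangle=N\Lambda_k$.

**Step 2: failure when $\rho=0$ and $\hat\tau^2\le(1-\epsilon)\Theta$.** If $s$ is tight, comparing it with the vector obtained by deleting coordinate $j\in S$ gives $z_j\ge N\lambda_k$. By Lemma 4, this requires
$$\min_{j\in S}\xi'_j\ge-(1+o(1))\alpha\hat\tau .$$
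The left side is $-(1+o_P(1))\sqrt{2\log k}$. So w.h.p. $s$ is not tight.

**Step 3: success when $\hat\tau^2\ge(1+\epsilon)\Theta$.** The covariance of $\xi'$ is at most the identity. Union bounds give, w.h.p. and for all $m$,
$$\max_S|\xi'_j|\le\sqrt{2\log k},\qquad T_m(\xi'_S)\le2\sqrt{\log(2ek/m)},\qquad T_m(\xi'_{S^c})\le2\lambda_m .$$
In particular, $z_j>0$ on $S$.

We claim that $\sum_Jz_j<N\Lambda_m$ for each $J\subset S$ of size $1\le m<k$. Equivalently,
$$\sum_{j\in J}\xi'_j<\hat\tau m\Big(\frac{\bar\lambda_m}{\bar\lambda_k}-1\Big)=\hat\tau\sum_{m<j\le k}\Big(1-\frac{\lambda_j}{\bar\lambda_k}\Big).\tag{13}$$

Suppose first that $m\ge(1-\epsilon')k$. Since $\xi'_S$ sums to zero, the left side is at most $(k-m)\sqrt{2\log k}$. The right side is at least $(k-m)\alpha\hat\tau(1+\log(1-\epsilon')-o(1))$. This proves (13) if $\epsilon'$ is small enough in terms of $\epsilon$.

If $m<(1-\epsilon')k$, there is a constant $c_0>0$ with
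$$\bar\lambda_m/\bar\lambda_k-1\ge c_0\,\alpha\sqrt{\log(2ek/m)} .$$
For $u=\log(k/m)\le9$, this follows from Lemma 4. For $u>9$, use $\bar\lambda_m/\lambda_k\ge\sqrt{1+2\alpha u}\ge1+\alpha\sqrt u$ and $\bar\lambda_k/\lambda_k\le1+2\alpha$. Since $\alpha\hat\tau\to\infty$, (13) follows again.

Next consider $m'\ge1$ coordinates outside $S$. Eventually $N\ge2\sqrt{L\log k}$, so their moduli sum to at most
$$2m'\lambda_{m'}\le2m'\lambda_{k+m'}\sqrt{1+\log(k+1)}<Nm'\lambda_{k+m'} .$$
Hence any sign vector $v\ne s$, with $m$ non-zero entries in $S$ and $m'$ outside, satisfies
$$\langle z,v\rangle<N(\Lambda_m+m'\lambda_{k+m'})\le N\Lambda_{m+m'} .$$
Thus $s$ is the only tight vector.

**Step 4: the value of $\hat\tau$.** For (a), we have $\hat\tau\le\delta\|\gamma\|_2\le t+O_P(\sqrt{n/k})$, and Step 2 applies.

For (b) and (c), we may assume $t\to\infty$. The mean of $\gamma$ is $1+O_P(1/t)$. So w.h.p. zero is not a solution, the restricted solutions are positive, and (12) reads
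$$\langle w,\gamma\rangle/n=\vartheta|\ell'(0)| .$$
For (c), the bound $\|w\|_2\le\sqrt n$ gives $\hat\tau\ge\vartheta|\ell'(0)|\,t$, and Step 3 applies.

For (b), we have $k\delta^2\to\infty$, so $\|\gamma-\mathbf 1\|_2^2/n\to0$ and $\bar w\to\vartheta|\ell'(0)|$ in probability.

- For the hinge loss, all but at most one of the $w_i$ lie in $\{0,1\}$. Hence $\|w\|_2^2/n\to\vartheta$ and $\hat\tau/t\to\sqrt\vartheta$.
- For the logistic loss, $w_i=(1+e^{x\gamma_i})^{-1}$. The limit $\bar w\to\vartheta/2$ forces $x=O_P(1)$. Hence $\|w-\bar w\mathbf 1\|_2^2/n\to0$ and $\hat\tau/t\to1$.

Steps 2 and 3 give the two thresholds. ∎

## Appendix E. Proof of Theorem 4

**Part (a).** For $j\le2k$ we have $\lambda_j/\lambda_k=(k/j)^\alpha$. For all $j\ge k$ and large $p$,
$$\frac{\lambda_j}{\lambda_k}\ge(2p^{b-a})^{-\alpha}\ge\frac{(\log\log p)^2}{2\sqrt{\log p}},\qquad\alpha\lambda_j^\circ=O\Big(\frac{\log\log p}{\sqrt{\log p}}\Big).$$
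So Assumption 3 holds. Since $\alpha t\to r$, Theorem 3 applies.

**Part (b).** Put
$$\alpha_0=\frac{\log\log p}{2(b-a)\log p},\qquad\bar t=\max(t,r/\alpha_0),\qquad m_1=\lceil p^a\log p\rceil,\qquad m_2=\lfloor p^b\rfloor .$$
Then $\alpha_0\bar t\to r$ and $\sqrt{\log p}\ll\bar t\ll\log p$. We treat two cases, each along the values of $p$ for which it occurs.

**Case 1: $\bar\lambda_{m_1}/\bar\lambda_{m_2}>\sqrt{\log p}$.** Take $k=\lceil p^a\rceil$. We use the inequality of Gordon (1985), combined with Gaussian concentration. It states that if a seminorm is $\sigma$-Lipschitz and $g$ is a standard Gaussian vector, then with probability at least $1-e^{-x^2/2}$,
$$\min_{\|w\|_2=1}\|G^Tw\|\ge\mathbb E\|g\|-\sigma(\sqrt n+x).$$
Apply it to $T_{m_2}$ on the coordinates outside $S$, with $\sigma=m_2^{-1/2}$ and $x=\sqrt{m_2}$. Splitting these coordinates into $m_2$ blocks and taking block maxima shows that the expectation is at least a constant times $\sqrt{\log p}$. Hence w.h.p. $T_{m_2}(z(w))\ge c_0\sqrt{\log p}$ for all $w$, with $c_0>0$ fixed.

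Fix $\epsilon>0$ and let $\epsilon k\le m\le k/\epsilon$. Lemma 2 gives $T_m(z(w))=o(\log p)$. Since eventually $m\le m_1$,
$$\frac{T_m(z)}{\bar\lambda_m}\le\frac{o(\sqrt{\log p})}{\bar\lambda_{m_2}}<\frac{T_{m_2}(z)}{\bar\lambda_{m_2}} .$$
No tight vector has its size in this range. Lemmas 1 and 5 give $|\cos(\beta)|\le2\sqrt\epsilon$ for all admissible $\beta$.

**Case 2: $\bar\lambda_{m_1}/\bar\lambda_{m_2}\le\sqrt{\log p}$.** Put
$$\alpha'=\frac{\log\log p}{2\log\big(m_2/(m_1\log p)\big)}=(1+o(1))\alpha_0 .$$
We claim that some integer $m_0\in[m_1,m_2/\log p]$ satisfies
$$\log(\bar\lambda_{m_0}/\bar\lambda_m)\le\alpha'\log(m/m_0)\qquad\text{for all }m_0\le m\le m_0\log p.\tag{14}$$
Otherwise, start at $m_1$ and jump repeatedly to an index that violates (14). The jumps reach some $m'\in(m_2/\log p,\,m_2]$. Adding the violations gives
$$\log(\bar\lambda_{m_1}/\bar\lambda_{m_2})\ge\log(\bar\lambda_{m_1}/\bar\lambda_{m'})>\alpha'\log(m'/m_1)\ge\tfrac12\log\log p,$$
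a contradiction.

Take $k=\lceil m_0/Q(r)\rceil$, which eventually lies in $[p^a,p^b]$. Since $\alpha'\bar t\to r$, inequality (14) implies (5). Lemma 6 completes the proof. ∎

## References

- Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Trans. Inf. Theory.*
- Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*
- Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*
- Bogdan, M., Dupuis, X., Graczyk, P., Kołodziejek, B., Skalski, T., Tardivel, P. and Wilczyński, M. (2022). Pattern recovery by SLOPE. arXiv:2203.12086.
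- Bondell, H. and Reich, B. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics.*
- Bu, Z., Klusowski, J., Rush, C. and Su, W. (2023). Characterizing the SLOPE trade-off: a variational perspective and the Donoho–Tanner limit. *Ann. Statist.*
- Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.*
- Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.
- Figueiredo, M. and Nowak, R. (2016). Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. *AISTATS.*
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Hu, H. and Lu, Y. (2022). SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inf. Theory.*
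- Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.
- Lee, J., Sun, D., Sun, Y. and Taylor, J. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.*
- Muthukumar, V., Narang, A., Subramanian, V., Belkin, M., Hsu, D. and Sahai, A. (2021). Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR.*
- Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.*
- Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inf. Theory.*
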